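# Consensus over Large Directed Graphs: The Order of the Worst-Case Margin for Local Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear consensus protocol over a weighted digraph with a globally reachable node is studied when all weights are uncertain at once. Each edge may change by a fraction $\eta$ of its weight, and links of either sign and of relative strength $\varepsilon$ may appear between nodes joined by a directed path of bounded length. For constant perturbations, there is a margin that does not depend on the number $n$ of agents. For time-varying perturbations, no such margin exists. For small $0<\varepsilon\le\eta$ and normalized weights bounded away from zero, the smallest size at which consensus can fail is shown to satisfy $\log n\asymp(1+\log(\eta/\varepsilon))/\sqrt\eta$. In particular, the worst-case margin for $\varepsilon=\eta$ has order $1/\log^2 n$. The undirected path attains this order, under a periodic perturbation that is harmless when frozen at any instant.

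## I. Introduction

Consensus over a digraph with a globally reachable node survives arbitrary time variation of the weights, provided they stay between two positive bounds [1]. Negative weights remove the maximum principle behind this fact, and it becomes necessary to ask how much uncertainty a network can absorb. For undirected graphs with symmetric perturbations, effective resistance supplies the answer [2], [3].

For digraphs, Mukherjee and Zelazo [4] obtained the margin of a single constant weight from the Nyquist criterion and evaluated it for acyclic graphs and cycles. They proposed the small gain theorem for several uncertain weights; see also [5]. A perturbed pair of nodes is treated in [6]. Fontan et al. [7] showed that switching among signed Laplacians may cause divergence even if each of them yields consensus, and gave sufficient conditions based on normality or on common Lyapunov functions.

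These criteria are checked on a given network. They leave open whether a large network, with small errors everywhere, retains any margin. The present paper settles this question for perturbations of bounded range. Let $\eta$ bound the relative error of the existing weights, let $\varepsilon$ bound the signed links, as made precise in (2), and put

$$S(\eta,\varepsilon)=\frac{1+\log(\eta/\varepsilon)}{\sqrt\eta},\qquad 0<\varepsilon\le\eta .$$

It is first shown that constant perturbations are tolerated up to a level independent of the size and shape of the digraph (Theorem 1). For time-varying perturbations, small $\eta$, and normalized weights bounded below, every digraph with a globally reachable node and $\log n\le cS$ reaches consensus (Theorem 2). Conversely, a path with an odd number $n$ of nodes can be made to diverge once $\log n\ge CS$ (Theorem 3). The worst-case margin therefore has order $1/\log^2n$. For comparison, the unscaled small gain test certifies only order $1/n$ on the path. A loss of stability with growing size is known for agents of higher order [8]; here it occurs for single integrators.

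Several ingredients have precedents. The Lyapunov function is the variance with respect to an absolute probability sequence, as used for nonnegative weights in [9], and it is combined with a path comparison as in [10]. The domination of entries of the wrong sign by short positive paths appears in the theory of inverse-positive matrices [11]. The gluing of exponential solutions in Section III is inspired by counterexamples to unique continuation [12]. The main new steps are the estimate in Lemmas 5 and 6 and the construction in Lemmas 7 and 8 that matches it.

Section II introduces the uncertain protocol and studies its adjoint equation. Section III contains the stability and instability theorems. Examples are given in Section IV and conclusions in Section V.

*Notation.* A digraph $\mathcal G$ has node set $V$, with $|V|=n\ge2$. An edge $(u,v)$, of weight $w_{uv}>0$, means that $u$ uses the state of $v$; otherwise $w_{uv}=0$. The smallest edge weight is $\alpha$. A node is globally reachable if every node has a directed path to it. Probability vectors are rows, and inequalities and absolute values of arrays are entrywise. The all-ones vector is $\mathbf 1$, the $i$-th basis vector is $e_i$, and $\operatorname{osc}x=\max_u x_u-\min_u x_u$. The relation $\asymp$ denotes equality up to constant factors.

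## II. Adjoint of the Uncertain Protocol

Time is scaled so that $\sum_vw_{uv}\le1/2$ for every $u$. If $L$ is the graph Laplacian, then $Q=I-L$ is row stochastic and $Q_{uu}\ge1/2$. Fix an integer $D\ge2$, the *range*. The uncertain protocol is

$$\dot x_u=\sum_{v\ne u}\big(w_{uv}+\delta_{uv}(t)\big)(x_v-x_u),\tag{1}$$

where the functions $\delta_{uv}$ are measurable and

$$|\delta_{uv}(t)|\le\eta\,Q_{uv}+\varepsilon\,[Q^D]_{uv}.\tag{2}$$

The entry $[Q^D]_{uv}$ is at least $\alpha^D$ if $v$ can be reached from $u$ in at most $D$ steps, and is zero otherwise. Thus all such pairs may be perturbed independently, and those which are not edges may receive negative weights.

Write (1) as $\dot x=(Q-I+\Delta(t))x$, and denote the set of admissible $\Delta(\cdot)$ by $\mathbf\Delta(\eta,\varepsilon)$. Then

$$\Delta\mathbf 1=0,\qquad|\Delta|\le\eta Q+\varepsilon Q^D+(\eta+\varepsilon)I.\tag{3}$$

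The protocol *reaches consensus* if every solution converges exponentially to a multiple of $\mathbf 1$. The rate may depend on the digraph. The adjoint equation is

$$\dot p=-p\,(Q-I+\Delta(t)).\tag{4}$$

For $\Gamma\ge1$, a probability vector $p$ is called *$\Gamma$-regular* if $pQ\le\Gamma p$. A stationary distribution $\pi$ of $Q$ is $1$-regular. Define

$$\mathcal E_p(x)=\sum_{u,v}p_uQ_{uv}(x_u-x_v)^2 .$$

### A. Regular Adjoint Solutions: Properties

**Lemma 1.** *If $\mathcal G$ is strongly connected and $p$ is $\Gamma$-regular, then $p_v\ge(\alpha/\Gamma)^np_u$ for all $u,v$, and*

$$\sum_{u,v}p_u[Q^D]_{uv}(x_u-x_v)^2\le D^2\Gamma^{D-1}\mathcal E_p(x).$$

*Proof.* On an edge $(u,v)$, $\alpha p_u\le(pQ)_v\le\Gamma p_v$. Following a directed path gives the first claim. Next, let $Y_0,Y_1,\dots$ be the Markov chain with transition matrix $Q$ and initial law $p$. By the Cauchy–Schwarz inequality,

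$$\mathbb E(x_{Y_0}-x_{Y_D})^2\le D\sum_{j=0}^{D-1}\mathcal E_{pQ^j}(x).$$

The second claim follows from $pQ^j\le\Gamma^jp$. ∎

**Lemma 2.** *Let $\mathcal G$ be strongly connected, let $\Delta\in\mathbf\Delta(\eta,\varepsilon)$, and suppose that*

$$\theta:=1-\eta-\varepsilon D^2\Gamma^{D-1}>0.$$

*Suppose that on every bounded interval (4) has a solution that is $\Gamma$-regular throughout. Then (1) reaches consensus. Moreover, for every nonempty $R\subset V$, the system obtained by holding $x_u=0$ for $u\in R$ is uniformly exponentially stable.*

*Proof.* Take such a solution $p$ on $[t_0,t_1]$. By Lemma 1, its entries are at least $p_*=(\alpha/\Gamma)^n/n$. The number $px$ is constant, so $z=x-(px)\mathbf 1$ solves (1). For $U=\sum_up_uz_u^2$, differentiation and Lemma 1 give

$$\dot U=-\sum_{u\ne v}p_u(w_{uv}+\delta_{uv})(z_u-z_v)^2\le-\theta\,\mathcal E_p(z).$$

The same computation holds with $z=x$ when $x$ is held at zero on $R$, since the equation of node $u$ enters $\dot U$ multiplied by $z_u$.

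In both cases $\min z\le0\le\max z$. A directed path from a maximum of $z$ to a minimum therefore gives

$$\mathcal E_p(z)\ge\frac{\alpha p_*}{n}(\operatorname{osc}z)^2\ge\frac{\alpha p_*}{n}U .$$

Since $U\ge p_*\|z\|_\infty^2$, it follows that $\operatorname{osc}x(t_1)\le Ce^{-c(t_1-t_0)}\operatorname{osc}x(t_0)$, with $C,c>0$ independent of the interval. Finally, $\|\dot x\|_\infty$ is bounded by a multiple of $\operatorname{osc}x$, so $x$ converges exponentially. ∎

Now suppose that the set $R$ of globally reachable nodes is a nonempty proper subset of $V$. The induced digraph $\mathcal G_R$ is strongly connected, and no edge leaves it. For $0<\tau\le1/2$, let $\mathcal G_\tau$ be obtained by replacing each row $Q_u$, $u\in R$, by

$$(1-\tau)Q_u+\frac\tau2\Big(e_u^T+\frac1n\mathbf 1^T\Big).$$

This digraph is strongly connected and its transition matrix is at least $(1-\tau)Q$. Hence $\Delta$ satisfies (2) on $\mathcal G_\tau$ with parameters $(1-\tau)^{-D}(\eta,\varepsilon)$.

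**Lemma 3.** *If the hypotheses of Lemma 2 hold for $\Delta$ on $\mathcal G_\tau$, and for its restriction to $\mathcal G_R$ when $|R|>1$, then (1) reaches consensus over $\mathcal G$.*

*Proof.* By (2), the nodes of $R$ evolve autonomously. They converge exponentially to a common value $\bar x$. The remaining equations are the same in $\mathcal G$ and $\mathcal G_\tau$. Thus the differences $x_u-\bar x$, $u\notin R$, obey the uniformly exponentially stable system of Lemma 2 with an exponentially decaying input. ∎

### B. Regular Adjoint Solutions: Existence

For constant perturbations, a fixed point argument suffices.

**Lemma 4.** *If $\Delta\in\mathbf\Delta(\eta,\varepsilon)$ is constant and $D\eta+D^2\varepsilon<1/4$, then (4) has a constant $\Gamma$-regular solution with $\Gamma=1+1/D$.*

*Proof.* The $\Gamma$-regular vectors form a nonempty compact convex set. For $p$ in this set, (3) and $\Gamma^D<3$ give $|p\Delta|\le(3\eta+4\varepsilon)p\le p/D$. Hence $r=p/D+p\Delta$ is nonnegative, with total mass $1/D$. The Neumann series shows that $p'=r(\Gamma I-Q)^{-1}$ is a probability vector, and $p'Q=\Gamma p'-r\le\Gamma p'$. By Brouwer's theorem, $p\mapsto p'$ has a fixed point. It satisfies $p(Q-I+\Delta)=0$. ∎

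The time-varying case rests on an inequality for iterated integrals. The square root in its exponent is the origin of the square root in $S(\eta,\varepsilon)$.

**Lemma 5.** *Let $0<\zeta\le1/4$, and let $f_1,\dots,f_m:[0,H]\to[1-\zeta,1+\zeta]$ be measurable. Put $F_0=1$ and*

$$F_k=\int_{0<t_1<\dots<t_k<H}f_1(t_1)\cdots f_k(t_k)\,dt_1\cdots dt_k .$$

*Then $F_{m-1}/F_m\le2m^{1+11\sqrt\zeta}/H$.*

*Proof.* Let $t_1<\dots<t_m$ be random with density $\prod_jf_j(t_j)/F_m$. Set $t_0=0$ and $s_j=H-t_{m+1-j}$ for $1\le j\le m+1$. For $j\ge2$ put $g_j=\mathbb E[(j-1)/s_j]$. Integrating over $t_m$ shows that

$$\frac{F_{m-1}}{F_m}=\mathbb E\Big[\Big(\int_{t_{m-1}}^Hf_m\Big)^{-1}\Big]\le2g_2,\qquad\text{while}\qquad g_{m+1}=\frac mH .$$

Let $j$ be even and $j<k\le\min(2j,m+1)$. Condition on $s_k,\dots,s_{m+1}$. With respect to the law $\mathbb P_0$ of $k-1$ ordered uniform points of $[0,s_k]$, the vector $(s_1,\dots,s_{k-1})$ has density at most

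$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^{k-1}\le e^{6\zeta j}.$$

Under $\mathbb P_0$, the ratio $s_j/s_k$ has the $\mathrm{Beta}(j,k-j)$ distribution. Put $Y=\frac{(j-1)s_k}{(k-1)s_j}$ and $r=\lceil j\sqrt\zeta\rceil$, so that $r\le j/2$. Then

$$\mathbb E_0Y^r=\prod_{i=1}^r\frac{(j-1)(k-i)}{(k-1)(j-i)}\le\prod_{i=1}^r\Big(1+\frac{i-1}{j-i}\Big)\le e^{r(r-1)/j}.$$

By Jensen's inequality, the conditional mean of $Y$ is at most

$$\big(e^{6\zeta j}\,\mathbb E_0Y^r\big)^{1/r}\le\exp\Big(\frac{6\zeta j}r+\frac{r-1}j\Big)\le e^{7\sqrt\zeta}.$$

Hence $g_j\le e^{7\sqrt\zeta}g_k$. Apply this for $j=2,4,8,\dots$, with $k=\min(2j,m+1)$. There are $\lfloor\log_2m\rfloor$ steps, and $7/\log2<11$. ∎

**Lemma 6.** *Let $\mathcal G$ be strongly connected and $\Gamma\ge2$. Put $\zeta=3\eta+3\varepsilon\Gamma^{D-1}$ and $H=n\log(\Gamma/\alpha^2)$. If*

$$0<11\sqrt\zeta\le1,\qquad500\,H^{11\sqrt\zeta}<\Gamma,\tag{5}$$

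*then, for every $\Delta\in\mathbf\Delta(\eta,\varepsilon)$, (4) has a $\Gamma$-regular solution on every interval $[t_0,t_1]$.*

*Proof.* Use the reversed time $s=t_1-t$, so that $dp/ds=p(Q-I+\Delta)$. For $s\le0$ set $\Delta=0$ and $p=\pi$, and continue this solution to $s>0$. Its total mass remains one.

Suppose that $p$ is $\Gamma$-regular up to time $s$. It is then positive, by Lemma 1. By continuity, it suffices to prove that $(pQ)_v<\Gamma p_v$ at time $s$ for every $v$.

Up to time $s$, the bounds (3), $p\le2pQ$ and $pQ^D\le\Gamma^{D-1}pQ$ give $|p\Delta|\le\zeta\,pQ$. Therefore

$$\frac{dp_v}{ds}+p_v=f_v\cdot(pQ)_v$$

for measurable functions $f_v$ with values in $[1-\zeta,1+\zeta]$. The Peano–Baker series on $[s-H,s]$ yields

$$e^Hp_v(s)=\sum_{m\ge0}\ \sum_{y_0,\dots,y_m=v}p_{y_0}(s-H)\,Q_{y_0y_1}\cdots Q_{y_{m-1}y_m}\,F_m(y).\tag{6}$$

Here $F_m(y)$ is the integral of Lemma 5 for $f_{y_1},\dots,f_{y_m}$. The expansion of $e^H(pQ)_v(s)$ is the same sum over $m\ge1$, with $F_{m-1}(y)$ in place of $F_m(y)$. Normalize the terms of (6) to a probability distribution, and put $a=11\sqrt\zeta$. Lemma 5 gives

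$$\frac{(pQ)_v(s)}{p_v(s)}\le\frac2H\,\mathbb E\,m^{1+a}.\tag{7}$$

Let $b=\max_up_u(s-H)/\pi_u$. Since $\pi Q=\pi$, the terms of length $m$ in (6) sum to at most $b\pi_v(2H)^m/m!$. Lemma 1, applied to both $p$ and $\pi$, gives $b\pi_v\le e^Hp_v(s-H)$. The term of length zero is $p_v(s-H)$. Consequently the probability of length $m$ is at most $e^H(2H)^m/m!$, which is at most $e^{-m/2}$ for $m\ge15H$. As $H\ge1$ and $a\le1$,

$$\mathbb E\,m^{1+a}\le(15H)^{1+a}+\sum_{m\ge1}m^2e^{-m/2}\le250H^{1+a}.$$

The right side of (7) is thus at most $500H^a<\Gamma$. ∎

## III. Robust Stability of Large Uncertain Networks

### A. Consensus over General Uncertain Digraphs

**Theorem 1.** *Let $\mathcal G$ have a globally reachable node. If $D\eta+D^2\varepsilon<1/4$, then (1) reaches consensus for every constant $\Delta\in\mathbf\Delta(\eta,\varepsilon)$.*

*Proof.* For strongly connected $\mathcal G$, combine Lemmas 2 and 4, noting that $\eta+\varepsilon D^2\Gamma^{D-1}<3/4$. In general, apply Lemma 3 with $\tau$ so small that the strict inequality in the hypothesis persists on $\mathcal G_\tau$. ∎

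**Theorem 2.** *There are $\eta_0,c>0$, depending only on $D$, with the following property. If $\mathcal G$ has a globally reachable node, $0<\varepsilon\le\eta\le\eta_0$, and*

$$\log\big(n+\log(1/\alpha)\big)\le c\,S(\eta,\varepsilon),$$

*then (1) reaches consensus for every time-varying $\Delta\in\mathbf\Delta(\eta,\varepsilon)$.*

*Proof.* First let $\mathcal G$ be strongly connected. Put

$$\Lambda=\log(\eta/\varepsilon),\qquad N=n+\log(1/\alpha),\qquad\Gamma=1500\,e^{\Lambda/D}.$$

Then $\varepsilon\Gamma^D=1500^D\eta$, so $\zeta\le C_D\eta$ for a constant $C_D$. For small $\eta_0$, both $\theta>0$ and $11\sqrt\zeta\le1$ hold. Also $H\le6N^2(1+\Lambda)$, whence $\log H\le5\log N+\Lambda$. If $c$ and $\eta_0$ are small, then

$$11\sqrt\zeta\,\log H\le11\sqrt{C_D}\,\big(5c(1+\Lambda)+\sqrt{\eta_0}\,\Lambda\big)\le\frac{1+\Lambda}D .$$

This proves (5), and Lemmas 6 and 2 apply.

In general, use Lemma 3 with $\tau=1/(2D)$. On $\mathcal G_\tau$, the parameters $(2\eta,2\varepsilon)$ are admissible, $\Lambda$ is unchanged, and the smallest weight is at least $\alpha/(4Dn)$. Hence $\log N$ grows by at most a factor depending on $D$. On $\mathcal G_R$, it does not grow. Decreasing $c$ and $\eta_0$ completes the proof. ∎

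### B. Steering on the Infinite Line

The converse of Theorem 2 is based on the following mechanism. Changes of relative size $\eta$ in the weights can steepen an exponential profile, at the price of shrinking the region in which it is controlled. After about $S(\eta,\varepsilon)$ such steps, neighbouring values differ by a factor of order $1/\varepsilon$, and the weak links can reverse the sign of the profile at one node. Running the steps backwards, in the adjoint equation, then lets this one node determine the sign of the overall effect.

Put $\rho=1+\eta$. For a sequence $y$ indexed by $\mathbb Z$, define

$$(\mathcal Ay)_i=y_{i-1}-(1+\rho)y_i+\rho y_{i+1},\qquad\nabla y_i=y_{i-1}-y_i .$$

The perturbations will have the form

$$(B(t)y)_i=a_i(t)\nabla y_i+b_i(t)\nabla y_{i-1},\qquad|a_i|\le\eta/4,\quad|b_i|\le\varepsilon/4.\tag{8}$$

A function $y_i(t)$, Lipschitz in $t$, is called *steerable* if

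$$\dot y_i-(\mathcal Ay)_i=\sigma_i(t)\,\big(\eta\nabla y_i+\varepsilon\nabla y_{i-1}\big),\qquad|\sigma_i|\le1/4.\tag{9}$$

The left side of (9) is termed the *residual*, and the bracket on the right the *authority*. Wherever the residual vanishes, $\sigma_i$ is taken to be zero. A steerable function solves $\dot y=(\mathcal A+B)y$ with $a=\eta\sigma$ and $b=\varepsilon\sigma$.

**Lemma 7.** *Let $0<\varepsilon\le\eta$, with $\eta$ below a suitable absolute constant. There is an integer $K\asymp S(\eta,\varepsilon)$, with absolute implied constants, such that for $Z=100^K$ there are steerable functions $P,X$ on $\mathbb Z\times[-Z,0]$ with these properties:*

1. *$P_i(t)=X_i(t)=\rho^{-i}$ if $t=-Z$ or $|i|\ge Z/2$, and $0<P_i(t)\le e^{2Z}$ for $|i|\le Z$.*
2. *With $\xi_j=P_{-j}(0)-P_{1-j}(0)$,*

$$\sum_{j\in\mathbb Z}\big(\xi_jX_j(0)-(1-\rho^{-1})\big)\le-\exp(16^{K-1}).\tag{10}$$

*Proof.* Let $\kappa\le1/20$ be a small absolute constant, to be fixed in Step 2, and put $M=40/\kappa$.

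*Step 1: slopes.* The function $e^{\lambda(q)t-qi}$ has zero residual when $\lambda(q)=e^q-1-\rho+\rho e^{-q}$. Put $q_0=\log\rho\ge\eta/2$, so that $\lambda(q_0)=0$. Define

$$\mu(q)=\min\{1,(1-e^{-q})(\eta+\varepsilon e^q)\},\qquad d_k=\kappa\sqrt{\mu(q_k)},\qquad q_{k+1}=q_k+d_k .$$

Let $K$ be the first index with $\varepsilon e^{q_K}\ge24M$. The function $\mu$ is nondecreasing, $\mu(q)\le8q^2$ on $[q_0,1]$, and $\mu(q+d)\le(1+d/q)e^d\mu(q)$. Hence

$$d_k\le3\kappa\min(q_k,1),\qquad d_k\le d_{k+1}\le2d_k,\qquad d_{K-1}=\kappa .\tag{11}$$

It follows that $K\asymp\int_{q_0}^{q_K}\mu^{-1/2}dq$.

Write $\Lambda=\log(\eta/\varepsilon)$. On $[q_0,1+\Lambda]$ one has $\mu\le4\eta$, so the integral is at least a constant times $S$. The set where $\mu=1$ contributes a bounded amount, because $1/2\le\varepsilon e^q\le24eM$ there. Elsewhere, $\mu$ is at least $q\eta/2$ on $[q_0,1]$, at least $\eta/2$ on $[1,1+\Lambda]$, and at least $\varepsilon e^q/2$ beyond $1+\Lambda$. Integrating these bounds gives $K\asymp S$.

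*Step 2: the function $P$.* Write $\lambda_k=\lambda(q_k)$ and $v_k=\lambda'(q_k)$. For $0\le k<K$ put

$$h_k=16^{K-1-k},\qquad R_k=\frac{h_k}{d_k},\qquad T_k=\frac{h_k}{d_k^2e^{q_k}},$$

$$\mathcal B_k=\{(i,t):|t|\le T_k,\ |i-v_kt|\le R_k\}.$$

Then $R_{k+1}\le R_k/16$, $T_{k+1}\le T_k/16$ and $R_k\ge20$. Since $0<\lambda''(q)\le2e^q$ for $q\ge q_0$, also $|v_{k+1}-v_k|T_{k+1}\le2R_{k+1}$. Thus every point within three sites of $\mathcal B_{k+1}$ lies in the interior of the half-size box $\frac12\mathcal B_k$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to one on $[-\frac12,\frac12]$ and to zero outside $(-1,1)$. Define

$$\psi_k=\chi\Big(\frac{i-v_kt}{R_k}\Big)\chi\Big(\frac t{T_k}\Big)\big[h_k+(\lambda_{k+1}-\lambda_k)t-d_ki\big],\qquad\log P_i(t)=-q_0i+\sum_{k<K}\psi_k .$$

In the coordinates $(z,t)$, where $z=i-v_kt$, the square bracket equals $h_k-d_kz+\beta_kt$, with $0\le\beta_k\le2d_k^2e^{q_k}$. Its absolute value on $\mathcal B_k$ is at most $4h_k$. As $h_k\ge1$,

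$$\partial_z\psi_k=O(d_k),\qquad\partial_z^2\psi_k=O(d_k^2),\qquad\partial_t\psi_k=O(d_k^2e^{q_k}),\tag{12}$$

with constants that depend only on $\chi$.

Fix $(i,t)$. If none of the sites $i-2,\dots,i+1$ lies in a box at time $t$, the residual vanishes. Otherwise, let $k$ be the largest index of a box containing one of them. At all four sites the earlier cut-offs equal one and the later ones vanish. Dropping the index $k$, it follows that $\log P=\text{const}+\lambda t-qi+\psi$ there. Taylor's formula, (12), and $v=e^q-\rho e^{-q}$ give

$$\frac{\dot P_i}{P_i}=\lambda-v\,\partial_z\psi+\partial_t\psi,\qquad\frac{(\mathcal AP)_i}{P_i}=\lambda-v\,\partial_z\psi+O(d^2e^q).$$

The residual is therefore $O(\kappa^2\mu(q)e^qP_i)$.

For small $\kappa$, (11) and (12) give $\log(P_{j-1}/P_j)\ge q-\frac12\min(q,1)$ for $j=i-1,i$. Hence the authority is at least

$$\tfrac16(e^q-1)(\eta+\varepsilon e^q)P_i\ge\tfrac16\mu(q)e^qP_i .$$

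A sufficiently small absolute $\kappa$ makes $P$ steerable.

By (11), $R_0\le32^{K-1}/\kappa$ and $T_0\le64^{K-1}/\kappa^2$. Also $v_0=\eta$ and $\sum_k|\psi_k|\le5h_0$. Since $K$ is large when $\eta$ is small, $P$ has property 1.

*Step 3: the function $X$.* Put $\gamma=e^{q_K}$. The points with $|i|\le3$ and $-1/\gamma\le t\le0$ lie in $\frac12\mathcal B_{K-1}$, where $P$ is a multiple of $e^{\lambda_Kt}\gamma^{-i}$. Set

$$X_0(t)=\big(1-M(1+\gamma t)\big)P_0(t)\qquad(-1/\gamma\le t\le0),$$

and $X=P$ at all other points. Only the sites $-1,0,1,2$ need to be checked in (9).

At site $2$ the residual remains zero. At sites $i=-1,0,1$ its absolute value is at most $3M\gamma P_i$, since $0\le\lambda_K\le\gamma$. At these sites, $\varepsilon\nabla X_{i-1}\ge\varepsilon\gamma(\gamma-1)P_i$ and $\eta\nabla X_i\ge-M\gamma P_i$. As $\varepsilon\gamma\ge24M$, the authority is at least $\varepsilon\gamma^2P_i/2$. Thus $|\sigma_i|\le6M/(\varepsilon\gamma)\le1/4$.

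*Step 4: the sum.* Put

$$W_j=P_j(0)P_{-j}(0)=\exp\Big(2\sum_{k<K}h_k\chi(j/R_k)\Big)\le W_0 .$$

If $|j|>R_{k+1}$, then $W_j\le e^{-2h_{k+1}}W_0$. Since $R_{K-1-l}\le32^l/\kappa$,

$$\sum_{|j|\le R_0+1}W_j\le2+\frac{W_0}\kappa\Big(3+2\sum_{l\ge1}32^le^{-2\cdot16^{l-1}}\Big)\le\frac{20W_0}\kappa .$$

The terms of (10) with $|j|>R_0+1$ vanish. Moreover, $\xi_jP_j(0)\le W_j$ for all $j$, and $\xi_0=(1-1/\gamma)P_0(0)$. The sum in (10) is thus at most

$$\frac{20W_0}\kappa-M\Big(1-\frac1\gamma\Big)W_0\le-W_0\le-e^{h_0}.\qquad∎$$

The reflection of $P$ in space and time provides a solution of the adjoint equation.

**Lemma 8.** *Let $\sigma$ be the coefficient of $P$ in (9). For $0\le t\le Z$ put*

$$\xi_j(t)=P_{-j}(-t)-P_{1-j}(-t),\qquad a_{j+1}(t)=\eta\sigma_{-j}(-t),\qquad b_{j+2}(t)=\varepsilon\sigma_{-j}(-t).$$

*Then the row vector $\xi$ satisfies $\dot\xi=-\xi(\mathcal A+B(t))$.*

*Proof.* By (8), $(\xi B)_j=g_{j+1}-g_j$, where $g_j=a_j\xi_j+b_{j+1}\xi_{j+1}$. Put $\Xi_j(t)=P_{-j}(-t)$. With $P$ evaluated at time $-t$,

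$$(\mathcal AP)_{-j}=(\Xi\mathcal A)_j,\qquad\nabla P_{-j}=\xi_{j+1},\qquad\nabla P_{-j-1}=\xi_{j+2}.$$

Thus (9) reads $-\dot\Xi_j=(\Xi\mathcal A)_j+g_{j+1}$. Subtract the same equation for $j-1$ and use $\xi_j=\Xi_j-\Xi_{j-1}$. ∎

### C. Divergence over the Uncertain Path

The *path* has an edge of weight $1/4$ in each direction between consecutive nodes.

**Theorem 3.** *There are $\eta_1,C>0$, depending only on $D$, with the following property. If $0<\varepsilon\le\eta\le\eta_1$, $n$ is odd, and*

$$\log n\ge C\,S(\eta,\varepsilon),$$

*then there is a periodic $\Delta\in\mathbf\Delta(\eta,\varepsilon)$ on the path with $n$ nodes, and a solution of (1), for which $\operatorname{osc}x(t)$ grows exponentially.*

*Proof.* Since $Q^D\ge2^{2-D}Q^2$, it suffices to treat $D=2$. Indeed, replacing $\varepsilon$ by $2^{2-D}\varepsilon$ changes $S$ by a bounded factor.

*Step 1: sizes.* Decrease $\varepsilon$ until $\log n=CS$. Choose $C$ so large that the number $Z$ of Lemma 7 is at most $\sqrt n$. Then $K\asymp\log n$ and $\eta\ge S^{-2}=C^2/\log^2n$.

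Write $n=2\ell+1$. Every fixed positive power of $\rho^\ell$ dominates $e^{O(Z)}$ and all powers of $n$. Likewise, $\exp(16^{K-1})$ dominates all powers of $n$. A small $\eta_1$ forces $n$ to be large, and the estimates below are understood in this sense.

*Step 2: weights.* Label the nodes $-\ell,\dots,\ell$, and rescale time so that the nominal weights are one. Condition (2) then allows changes of $\eta$ between neighbours and of $\varepsilon/4$ between nodes at distance two. The weights will be symmetric under $i\mapsto-i$, so it suffices to study odd solutions, for which $x_0=0$. On the nodes $1,\dots,\ell$ take

$$\dot x=(A+\hat B(t))x.\tag{13}$$

Here $A$ acts as $\mathcal A$ with $x_0=0$, except that $(Ax)_\ell=x_{\ell-1}-x_\ell$. The matrix $\hat B$ is the translate, by $i_0=\lfloor\ell/4\rfloor$ sites, of the following operator of the form (8):

- on $[-Z,0]$, the operator that steers $X$;
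- on $(0,Z]$, the operator of Lemma 8;
- on $(Z,Z+\ell^2)$, zero.

This schedule is repeated periodically. The nonzero rows and columns of $\hat B$ lie in the *window* $|i-i_0|<Z$, which contains neither end node. The weights from $i$ to $i+1$, $i-1$ and $i-2$ are $1+\eta$, $1+a-b$ and $b$, so (2) holds.

Define

$$\langle x,y\rangle=\sum_{i=1}^\ell\rho^ix_iy_i,\qquad\mathcal I(x)=\langle\mathbf 1,x\rangle,\qquad f_i=1-\rho^{-i},$$

and let $\|\cdot\|$ be the corresponding norm. The matrix $A$ is self-adjoint for this inner product, and

$$\mathcal I(Ax)=-\rho x_1,\qquad Af=-\eta\rho^{-\ell}e_\ell.\tag{14}$$

Say that a state has *amplitude* $s>0$ if it equals $s(f+r)$, with $\mathcal I(r)=0$ and $\|r\|_\infty\le\rho^{-2\ell/5}$. It will be shown that one period takes any state of amplitude $1$ to a state of amplitude at least $1+1/\mathcal I(f)$. By linearity, the solution starting from $f$ then proves the theorem.

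*Step 3: the interval $[-Z,Z]$.* Let $x(-Z)$ have amplitude $1$. On this interval, the transition matrices of (13) have $\infty$-norm $e^{O(Z)}$. Since $\|(A+\hat B)f\|_\infty=O(\rho^{Z-i_0})$, variation of constants applied to $x-f$ gives $\|x(t)\|_\infty\le2$.

On $[-Z,0]$, put $x^*_i(t)=1-\rho^{-i_0}X_{i-i_0}(t)$. This function equals $f$ at $t=-Z$ and outside the window. It solves (13), apart from an error of size $\eta\rho^{-\ell}$ in the last row. Therefore

$$\|x(t)-x^*(t)\|_\infty\le e^{O(Z)}\rho^{-2\ell/5}\qquad(-Z\le t\le0).\tag{15}$$

On $[0,Z]$, put $\hat\xi_i(t)=\rho^{i_0}\xi_{i-i_0}(t)/(1-\rho^{-1})$. This equals $\rho^i$ at $t=Z$ and outside the window. Lemma 8 and (14) give $\frac d{dt}\sum_i\hat\xi_ix_i=-\rho x_1$. Combining the two intervals,

$$\mathcal I(x(Z))-\mathcal I(x(-Z))=J(x)-\rho\int_{-Z}^Zx_1\,dt,$$

where

$$J(x)=\int_{-Z}^0\mathcal I(\hat Bx)\,dt+\sum_i\big(\hat\xi_i(0)-\rho^i\big)x_i(0).$$

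The linear functional $J$ involves only the window. By (15) and property 1 of Lemma 7,

$$|J(x)-J(x^*)|\le\eta^{-1}e^{O(Z)}\rho^{i_0-2\ell/5}\le1 .$$

Since $x^*-f$ is supported in the window, it satisfies $\frac d{dt}(x^*-f)=A(x^*-f)+\hat Bx^*$ exactly. By (14), the integral in $J(x^*)$ equals $\mathcal I(x^*(0)-f)$. Also $\sum_i(\hat\xi_i(0)-\rho^i)=0$, because the sum telescopes. Hence (10) gives

$$J(x^*)=\sum_i\big(\hat\xi_i(0)x_i^*(0)-\rho^if_i\big)=-\sum_j\Big(\frac{\xi_j(0)X_j(0)}{1-\rho^{-1}}-1\Big)\ge\exp(16^{K-1}).$$

Thus $\mathcal I$ increases by at least $\exp(16^{K-1})-1-8Z$ on $[-Z,Z]$.

*Step 4: the remainder of the period.* Here $\dot x=Ax$, and the maximum principle keeps $\|x\|_\infty\le2$. By (14), $\mathcal I$ decreases by at most $4\ell^2$. By Steps 1 and 3, the final state $y$ therefore satisfies

$$s:=\frac{\mathcal I(y)}{\mathcal I(f)}\ge1+\frac1{\mathcal I(f)} .$$

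It remains to show that $y$ is close to $sf$. The eigenvalues of $-A$ are nonnegative. Deleting its last row and column leaves, after symmetrization, a tridiagonal matrix with diagonal $1+\rho$ and off-diagonal $-\sqrt\rho$. By Cauchy interlacing, all eigenvalues of $-A$ except the smallest are at least $(\sqrt\rho-1)^2\ge\eta^2/9$.

Let $\varphi$ be the orthogonal projection of $f$ on the eigenvector of the smallest eigenvalue. By (14),

$$\|f-\varphi\|\le9\eta^{-2}\|Af\|=9\eta^{-1}\rho^{-\ell/2}.$$

Furthermore, $\|\mathbf 1-f\|^2\le1/\eta$, while $\rho^\ell\le\|\mathbf 1\|^2\le2\rho^\ell/\eta$. Hence $\|\varphi\|\ge\frac23\|\mathbf 1\|$ and $\mathcal I(f)\ge\frac12\|\mathbf 1\|^2$.

Since $\|x(Z)\|\le2\|\mathbf 1\|$, the spectral decomposition gives a number $\beta$, with $|\beta|\le3$, such that

$$\|y-\beta\varphi\|\le2\|\mathbf 1\|e^{-\eta^2\ell^2/9}\le\rho^{-\ell/2}.$$

Thus $\|y-\beta f\|\le28\eta^{-1}\rho^{-\ell/2}$. By the Cauchy–Schwarz inequality, $|s-\beta|\le2\|y-\beta f\|/\|\mathbf 1\|$. Consequently

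$$\|y-sf\|_\infty\le\|y-sf\|\le3\|y-\beta f\|\le\rho^{-2\ell/5}.$$

As $s\ge1$ and $\mathcal I(y-sf)=0$, the state $y$ has amplitude $s$. ∎

Fix $D$ and $0<\alpha_0\le1/4$. Call $(\eta,\varepsilon)$ *safe at size $n$* if (1) reaches consensus for every $\Delta\in\mathbf\Delta(\eta,\varepsilon)$, over every normalized digraph with $n$ nodes, a globally reachable node, and edge weights at least $\alpha_0$.

**Corollary 1.** *The following hold, with positive constants depending only on $D$ and $\alpha_0$.*

1. *For large $n$, the supremum of the $\varepsilon$ for which $(\varepsilon,\varepsilon)$ is safe lies between $c'/\log^2n$ and $C'/\log^2n$.*
2. *If $0<\eta\le\min(\eta_0,\eta_1)$ and $\sqrt\eta\log n\ge C'$, the supremum of the $\varepsilon$ for which $(\eta,\varepsilon)$ is safe lies between $\eta\,n^{-C'\sqrt\eta}$ and $\eta\,n^{-c'\sqrt\eta}$.*

*Proof.* In this class, $\log(n+\log(1/\alpha))\asymp\log n$. Solve the conditions of Theorems 2 and 3 for $\varepsilon$. For even $n$, add to the path on $n-1$ nodes a node with one outgoing edge and no incoming edge. ∎

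## IV. Examples

*The path.* The divergence in Theorem 3 needs negative weights, time variation and asymmetry together.

- If all weights are nonnegative and $\eta+D\varepsilon$ is small, consensus holds for every $n$ by [1].
- If the perturbation is frozen at any instant, and $D\eta+D^2\varepsilon<1/4$, Theorem 1 applies.
- If $\delta_{uv}=\delta_{vu}$, the uniform vector is a $1$-regular solution of (4). Lemma 2 then gives consensus for every $n$ whenever $\eta+D^2\varepsilon<1$.

The nominal gain from node inputs to edge differences has the order of $\lambda_2(L)^{-1/2}\asymp n$. This is why the unscaled small gain test certifies only $\eta,\varepsilon=O(1/n)$.

*Grids.* Consider a cubic grid of fixed dimension and odd side, with equal weights. Apply the perturbation of Theorem 3 along every line in one coordinate direction, with $\varepsilon$ reduced by a constant factor. States depending only on that coordinate evolve as on the path. Together with Theorem 2, this shows that the time-varying margin of these grids, for $\varepsilon=\eta$, also has order $1/\log^2n$.

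*The directed cycle.* Take weights $1/2$ and the constant perturbation $\delta_{uv}=-\varepsilon[Q^D]_{uv}$. The Fourier mode of frequency $\omega$ has growth rate

$$\frac{\omega^2}8\big(\varepsilon D(D+1)-2\big)+O(\omega^4).$$

Long cycles therefore diverge if $\varepsilon>2/(D(D+1))$. So a bound on the range is necessary, and the order $D^{-2}$ allowed for $\varepsilon$ in Theorem 1 cannot be improved.

*Acyclic digraphs.* Here (1) is triangular. The total perturbation at a node is at most $\eta+D\varepsilon$ times its nominal out-weight. If there is a globally reachable node and $\eta+D\varepsilon<1$, consensus thus holds for all time-varying perturbations and every $n$, in agreement with the out-degree condition of [4]. Corollary 1 describes the worst case, and particular families can do better.

## V. Conclusions

The robustness of consensus to simultaneous signed perturbations of bounded range has been determined, in order of magnitude, as a function of network size. Constant perturbations leave a margin independent of the size. For time-varying perturbations and normalized weights bounded below, the worst-case margin has order $1/\log^2n$, and paths and grids attain it. If the existing weights fluctuate by a small fixed fraction, the negative weights that can always be tolerated decay as a power of $n$. The constants obtained here are far from optimal, and the convergence rates proved may be exponentially small in $n$. It remains open to find the best constants, and to characterize the families of digraphs whose time-varying margin stays bounded away from zero.
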